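\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{Corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[thm]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}

\title{Determining measures by balls: an elementary proof for\\
metric spaces that embed in a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of a theorem of van Delft: the
complete separable metric spaces that embed isometrically in a Hilbert space are a
strict subclass of the metric spaces on which balls determine Borel probability
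measures. Earlier arguments rest on the fact that one fixed kernel separates the
measures on a Hilbert space. We do without this fact, since balls determine the
integrals of Gaussian kernels of all bandwidths at once. An orthogonal projection
moves the centers of these kernels into the ambient space, and an explicit formula
then recovers the indicator of any open set. The proof uses no uniqueness theorem for
Fourier or Laplace transforms, no Stone--Weierstrass theorem and none of Schoenberg's
theorems, and it does not require completeness. The same formula shows that
convergence on balls implies weak convergence.
\end{abstract}

\noindent\textbf{\textit{AMS subject classification:}} Primary 60B05, 28C15;
Secondary 46E22, 60B10.

\section{Introduction}

When observations lie in a metric space, the most accessible features of their law are
the probabilities of balls, which can be estimated from distances alone. Inference
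based on these probabilities requires that they identify the law. Following van Delft
\cite{vD26a}, we say that a metric space has the \textit{ball property} if any two
Borel probability measures on it that agree on all balls are equal.

This property is sensitive to the choice of admissible centers. In the plane, for
instance, every open half-plane is an increasing union of discs, so the ball property
follows from the Cram\'er--Wold theorem. On a bounded subset of the plane this
reasoning is unavailable, because the centers must stay in the subset. In general the
obstruction is real: every separable Banach space has the ball property \cite{PT91},
yet some compact subsets of such spaces do not \cite{Davies}.

The main structural theorem of \cite{vD26a}, which concludes Section~2 of that paper,
says that the obstruction is absent in Hilbert spaces. Every complete separable metric
space isometric to a subset of a Hilbert space has the ball property, and the converse
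fails. Our purpose is to prove this theorem from first principles. Apart from basic
integration theory, the only tools are orthogonal projection and the exponential
series.

Section~\ref{sec:main} reviews the earlier arguments and then gives the entire proof.
Section~\ref{sec:cons} records two consequences, for powers of a metric and for weak
convergence. The invariance principles in Section~3 of \cite{vD26a} are separate
results and are not treated here.

\section{Hilbertian geometry and separation by balls}\label{sec:main}

Let $(S,d_S)$ be a nonempty separable metric space. We write $\mc{P}(S)$ for its Borel
probability measures, $C_b(S)$ for its bounded continuous real functions with the
supremum norm, and $B_r(y)=\{x\in S: d_S(x,y)<r\}$, $y\in S$, $r>0$, for its balls.
Closed balls lead to the same ball property, since each kind of ball is a monotone
limit of balls of the other kind.

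The proof in \cite{vD26a} invokes Schoenberg's theory \cite{Schoenberg} and the strict
positive definiteness of the Laplace kernel $k(x,y)=e^{-r\|x-y\|}$ on a Hilbert space.
It needs this property in the integral form
\begin{equation}\label{eq:ispd}
\iint k(x,y)\,(\mu-\nu)(dx)\,(\mu-\nu)(dy)=0\quad\Longrightarrow\quad\mu=\nu,
\end{equation}
which is taken there as known and which carries the difficulty of the theorem. For the
Gaussian kernel, \eqref{eq:ispd} was proved on compact sets by Christmann and
Steinwart \cite{CS10}, and on separable Hilbert spaces by Wynne and Duncan
\cite{WD22}, Guella \cite{Guella}, and Ziegel, Ginsbourger and D\"umbgen \cite{ZGD}.
The last two papers also cover the Laplace kernel. Guella uses a Stone--Weierstrass
theorem for integrable functions, and \cite{ZGD} uses moment generating functions.
A related route combines the strong negative type of separable Hilbert spaces
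\cite{Lyons} with the result of Dubey, Chen and M\"uller
\cite[Proposition~1]{DCM} that totally bounded spaces of strong negative type have the
ball property. See \cite{vD26b} for the history of the problem, including the question
of Studen\'y that the theorem answers. None of these results is used below.

\subsection{Approximation of open sets by Gaussian kernels}

In this subsection $S$ is a subset of the real Hilbert space $\ell^2$. For $t>0$ and
$z\in\ell^2$, define $g_{t,z}\in C_b(S)$ by
\[
g_{t,z}(x)=e^{-t\|x-z\|^2},\qquad x\in S.
\]
Let $\mc{G}$ be the closed linear span in $C_b(S)$ of the functions $g_{t,y}$ with
$t>0$ and center $y\in S$. We first show that the restriction on the center can be
dropped.

\begin{lemma}\label{lem:centers}
$g_{t,z}\in\mc{G}$ for all $t>0$ and all $z\in\ell^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:centers}]
Let $W$ be the set of finite sequences $(i_1,\dots,i_m)$, $m\ge0$, of positive
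integers. For $x\in\ell^2$, put
\[
\Phi(x)=\Big(e^{-t\|x\|^2}\sqrt{(2t)^m/m!}\;x_{i_1}\cdots x_{i_m}\Big)_{(i_1,\dots,i_m)\in W}.
\]
Summing first over the sequences of length $m$ shows that $\Phi(x)$ is a unit vector
in $\ell^2(W)$ and that
\[
\inprod{\Phi(x)}{\Phi(z)}
=e^{-t\|x\|^2-t\|z\|^2}\sum_{m\ge0}\frac{(2t\inprod{x}{z})^m}{m!}
=e^{-t\|x-z\|^2}.
\]
Let $v$ be the orthogonal projection of $\Phi(z)$ onto the closed linear span of
$\Phi(S)$. Then $g_{t,z}(x)=\inprod{\Phi(x)}{v}$ for $x\in S$. Given $\epsilon>0$,
choose a finite sum $u=\sum_j c_j\Phi(y_j)$ with $y_j\in S$ and $\|v-u\|\le\epsilon$.
For every $x\in S$,
\[
\Big|g_{t,z}(x)-\sum_j c_j\,g_{t,y_j}(x)\Big|=|\inprod{\Phi(x)}{v-u}|\le\epsilon.
\qedhere
\]
\end{proof}

With all centers and all bandwidths available, the kernels can be multiplied without
leaving $\mc{G}$. This allows us to write down approximate indicators of open sets.

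\begin{lemma}\label{lem:open}
For every nonempty open subset $U$ of $S$ there are $f_n\in\mc{G}$, $n\ge1$, such that
$0\le f_n\le1$ on $S$, $f_n\le 1/n$ on $S\setminus U$, and $f_n\to1$ pointwise on $U$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
By separability, $U=\bigcup_{j\ge1}B_{r_j}(y_j)$, with repetitions allowed. Set
\begin{equation}\label{eq:formula}
h_n(x)=\frac1{n^2}\sum_{j=1}^n e^{\,n(r_j^2-\|x-y_j\|^2)},\qquad f_n=1-e^{-h_n}.
\end{equation}
Clearly $0\le f_n\le1$. If $x\notin U$, no exponent in the sum is positive, so
$f_n(x)\le h_n(x)\le1/n$. If $x\in B_{r_j}(y_j)$, the $j$th summand grows
exponentially in $n$, so $h_n(x)\to\infty$ and $f_n(x)\to1$.

Completing the square shows that $g_{s,y}\,g_{t,z}$ is a constant multiple of
$g_{s+t,\,(sy+tz)/(s+t)}$. Every power $h_n^m$, $m\ge1$, is therefore a finite linear
combination of functions $g_{t,z}$ with $t>0$ and $z\in\ell^2$, and lies in $\mc{G}$
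by Lemma~\ref{lem:centers}. Since $h_n$ is bounded, the series
$f_n=-\sum_{m\ge1}(-h_n)^m/m!$ converges uniformly. Hence $f_n\in\mc{G}$.
\end{proof}

\subsection{The ball property under isometric Hilbertian embeddings}

Four points suffice to show that the ball property does not imply embeddability.

\begin{example}\label{ex:four}
Let $a,b,a',b'$ be equally spaced, in this order, on a circle of length $4$, and give
this four-point set the arc metric. Every singleton is a ball, so the ball property
holds. Suppose that the four points lay in a Hilbert space with the same distances.
For $p\in\{b,b'\}$ the parallelogram law would give
\[
\|2p-a-a'\|^2=2\|p-a\|^2+2\|p-a'\|^2-\|a-a'\|^2=2+2-4=0.
\]
Thus $b=(a+a')/2=b'$, which contradicts $\|b-b'\|=2$.
\end{example}

\begin{thm}\label{thm:main}
Every separable metric space that is isometric to a subset of a Hilbert space has the
ball property, and some finite metric space with the ball property is not isometric to
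such a subset. In particular, the complete separable spaces that embed isometrically
in a Hilbert space form a strict subclass of the spaces with the ball property.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second assertion is Example~\ref{ex:four}. For the first, we may assume that
$S\subset\ell^2$, because the closed real linear span of a separable subset of a
Hilbert space is a separable real Hilbert space. For $\mu\in\mc{P}(S)$, $y\in S$ and
$t>0$, Tonelli's theorem gives
\begin{equation}\label{eq:layer}
\int_S g_{t,y}\,d\mu
=\int_S\int_{\|x-y\|}^\infty 2tr\,e^{-tr^2}\,dr\,\mu(dx)
=\int_0^\infty 2tr\,e^{-tr^2}\mu\big(B_r(y)\big)\,dr.
\end{equation}
Suppose that $\mu,\nu\in\mc{P}(S)$ agree on balls. By \eqref{eq:layer}, linearity and
uniform approximation, they give the same integral to every function in $\mc{G}$. For
a nonempty open set $U$, Lemma~\ref{lem:open} and bounded convergence then yield
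\[
\mu(U)=\lim_{n\to\infty}\int_S f_n\,d\mu=\lim_{n\to\infty}\int_S f_n\,d\nu=\nu(U).
\]
The open sets form a $\pi$-system that generates the Borel $\sigma$-algebra, so
$\mu=\nu$.
\end{proof}

\begin{Remark}[Relation to prior work]
The shortest complete earlier route known to us combines \eqref{eq:layer} with
\cite[Theorem~3.1]{ZGD}. It first uses positive definiteness and the mean embedding of
measures in a reproducing kernel Hilbert space to pass to arbitrary centers. It then
reweights the measures by a Gaussian factor, projects them to finite dimensions,
applies the uniqueness theorem for multivariate moment generating functions, and lets
the dimension grow. That uniqueness theorem is usually proved by analytic continuation
and Fourier inversion. Here Lemma~\ref{lem:centers} performs the first step without
measures or vector-valued integrals, and formula \eqref{eq:formula} replaces all the
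later steps. The saving is possible because \eqref{eq:layer} supplies every bandwidth,
so that the single-kernel statement \eqref{eq:ispd} never has to be proved.

The ingredients have classical sources. The map $\Phi$ is the standard Taylor feature
map of the Gaussian kernel, used in infinite dimensions in \cite{CS10}. The projection
is the one behind Aronszajn's theorem on restrictions of reproducing kernels
\cite{Aronszajn}. Hartman, Keeler and Kowalski \cite{HKK} used the fact that products
of Gaussians are Gaussians, together with the Stone--Weierstrass theorem, on compact
convex subsets of $\mathbb{R}^d$. Algebras of functions also underlie
\cite{CS10,Guella}. Explicit cutoffs in the spirit of \eqref{eq:formula} appear in the
elementary proof of the Stone--Weierstrass theorem by Brosowski and Deutsch \cite{BD}.
Our contribution is to combine these devices into a direct proof of the ball property,
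which needs neither compactness nor tightness.
\end{Remark}

\section{Consequences for measure-theoretic inference}\label{sec:cons}

The proof of Theorem~\ref{thm:main} is complete, and this section only draws
conclusions from it. First, the embedding need only be isometric for some power of the
metric. For totally bounded spaces, compare \cite[Proposition~1]{DCM}.

\begin{Corollary}\label{cor:power}
Let $(S,d_S)$ be separable. Suppose that $d_S(x,y)^\alpha=\|\phi(x)-\phi(y)\|$ for all
$x,y\in S$, for some $\alpha>0$ and some map $\phi$ into a Hilbert space. Then
$(S,d_S)$ has the ball property.
\end{Corollary}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
The metrics $d_S$ and $d_S^\alpha$ have the same balls, and hence the same topology.
Apply Theorem~\ref{thm:main} to $(S,d_S^\alpha)$.
\end{proof}

The case $\alpha=1/2$ is that of spaces of negative type \cite{Schoenberg,Lyons}. It
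includes the unit circle with its arc metric: take for $\phi(x)\in L^2(\mathbb{S}^1)$
the indicator of the half-circle centered at $x$, divided by $\sqrt2$.

Second, the uniform bound outside $U$ in Lemma~\ref{lem:open} shows that balls also
determine weak convergence, with no tightness assumption.

\begin{Corollary}\label{cor:weak}
Let $(S,d_S)$ be as in Corollary~\ref{cor:power}, and let
$\mu,\mu_1,\mu_2,\ldots\in\mc{P}(S)$. Suppose that, for every $y\in S$, we have
$\mu_T(B_r(y))\to\mu(B_r(y))$ as $T\to\infty$ for Lebesgue-almost every $r>0$. Then
$\mu_T$ converges weakly to $\mu$.
\end{Corollary}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
The map $r\mapsto r^\alpha$ preserves null sets in $(0,\infty)$, so we may again
assume that $S\subset\ell^2$. By \eqref{eq:layer} and dominated convergence,
$\int f\,d\mu_T\to\int f\,d\mu$ for $f=g_{t,y}$ with $y\in S$, and therefore for all
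$f\in\mc{G}$. If $U$ is open and nonempty, the functions of Lemma~\ref{lem:open}
satisfy $f_n\le 1_U+1/n$. Consequently,
\[
\liminf_{T\to\infty}\mu_T(U)\ge\int_S f_n\,d\mu-\frac1n,
\]
and the right-hand side tends to $\mu(U)$ as $n\to\infty$. By the portmanteau theorem
\cite[Theorem~2.1]{Billingsley}, the inequality $\liminf_T\mu_T(U)\ge\mu(U)$ for all
open $U$ is equivalent to weak convergence.
\end{proof}

\end{document}
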